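\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\begin{document}

\title{Hurst index estimation at arbitrary unknown times:\\ the minimax rate on the whole range $0<H<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The solution of a stochastic differential equation with additive fractional noise is recorded at $n+1$ times in $[0,1]$, of which only the order is known. We assume nothing about these times except that they are at least $n^{-A}$ apart. We show that the Hurst index can still be estimated with error $n^{-1/2+o(1)}$ for every $H\in(0,1)$. This includes $H\ge\frac34$, where the classical remedy of higher order increments depends on knowing the spacings. The parametric rate itself is out of reach: for large $A$ the minimax error is $n^{-1/2}\exp((\log n)^{1/2+o(1)})$. The estimator uses nonlinear filters, which we construct by solving a Cauchy problem for Gaussian expectations.
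\end{abstract}

\vskip0.3cm
{\bf 2020 AMS Classification Numbers:} 60G22, 62M09, 62C20, 60H10.

\section{Introduction}

The Hurst index $H$ of a fractional Brownian motion (fBm) $B^H$ governs both its roughness and its memory. When $B^H$ drives a stochastic differential equation
\begin{equation}\label{eq:sde}
X_t=x+\int_0^t f(s,X_s)\,ds+\sigma B^H_t,\qquad t\in[0,1],
\end{equation}
with unknown $f$ and $\sigma$, the index has to be recovered from finitely many values of $X$. On an equidistant grid the standard tool is the quadratic variation along a filter \cite{IL,Coe}. Plain increments give an error of order $n^{-1/2}$ only for $H<\frac34$. Filters of order two annihilate linear trends and give this order for all $H$, which is optimal \cite{BF}. Gairing, Imkeller, Shevchenko and Tudor \cite{GIST} carried the method over to \eqref{eq:sde}, with climate models among their motivations; see also \cite{KS}. They pointed out that the mesh size need not be known, as long as the grid is equidistant.

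In a sediment or ice core the order of the samples is known, but their ages are uncertain and can be very irregular, with gaps on many scales \cite{HRL,Lov}. We therefore ask how well $H$ can be estimated when the whole grid is unknown. The data are $X_{t_0},\dots,X_{t_n}$, and the times $t_0<\dots<t_n$ are nuisance parameters. There are as many of them as there are observations, as in the problem of Neyman and Scott \cite{NS}.

Irregular but known times are treated in \cite{Beg,BB}. Increment ratios \cite{BS} tolerate smooth multiplicative trends on a regular grid. Sampling along a renewal process is studied in \cite{PRV} through the covariance of the resulting stationary sequence. The $p$-variation index $1/H$ of a path does not depend on its parametrization, but the estimators built on power variations in \cite{NoS,CD} are analyzed on known uniform or balanced grids. None of these results applies to an arbitrary unknown grid.

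We assume only that the spacings are at least $e^{-\Lambda}/n$. On any compact range of Hurst indices we prove that
\[
c\min\bigl\{1,\ n^{-1/2}e^{c\sqrt\Lambda}\bigr\}\ \le\ \text{minimax error}\ \le\ n^{-1/2}(\log n)^C e^{C\sqrt{\Lambda\log\log n}}.
\]
The upper bound (Theorem~\ref{th:upper}) holds for all $\Lambda\ge0$, and the lower bound (Theorem~\ref{th:lower}) for $\Lambda\ge A_0\log n$. Thus, if the times are $n^{-A}$ apart and $A\ge A_0+1$, the minimax error is
\[
n^{-1/2}\exp\bigl((\log n)^{1/2+o(1)}\bigr).
\]
This form is the same for very rough noise and for noise with very long memory. Consistent estimation breaks down when $\Lambda$ reaches $(\log n)^{2+o(1)}$.

The main task is to replace the filter of order two. We need a bounded function of $m$ adjacent increments whose mean vanishes at the true index and is insensitive to linear trends, whatever the $m$ interval lengths are. We prescribe the means of its $2^m$ mixed derivatives on the manifold of fBm covariances and treat them as Cauchy data. When the lengths increase rapidly, the correlations are small and this Cauchy problem can be solved up to a negligible error. An algebraic identity, \eqref{eq:factorial} below, shows that the data can be chosen to cancel trends up to order $m$. Tuples with other lengths contribute almost nothing to the mean, so we may sum over all nearby tuples without knowing which ones are useful. A counting argument shows that every grid contains enough useful ones.

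Three of the tools are borrowed: nearly unbiased estimation by approximation \cite{LNS}, Mellin inversion of multiplicative noise \cite{BG}, and iteration on shrinking complex domains, as in the Cauchy--Kovalevskaya theorem \cite{Nir}. The construction serves to determine the rate. Its constants are far too large for practical use, and we do not obtain a limit law.

The paper is organized as follows. Section~\ref{sec:prel} sets up the model and bounds variances on arbitrary grids. Section~\ref{sec:filters} constructs the filters, and Section~\ref{sec:est} the estimator. Section~\ref{sec:lower} proves the lower bound. The Appendix collects standard results, including the change of measure that removes the drift.

\section{Preliminaries: Fractional Brownian motion on an arbitrary grid}\label{sec:prel}

Fix $0<H_-<H_+<1$ and $M>1$. Let $\Theta$ be the set of all $(H,\sigma,x,f)$ with $H\in[H_-,H_+]$, $\sigma\in[1/M,M]$, $x\in\R$ and
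\begin{equation}\label{eq:drift}
|f|\le M,\qquad |f(t,u)-f(s,v)|\le M\bigl(|t-s|^{1/2}+|u-v|\bigr).
\end{equation}
Then \eqref{eq:sde} has a unique pathwise solution. For $\Lambda\ge0$ let
\[
\mathcal T_n(\Lambda)=\bigl\{0\le t_0<\dots<t_n\le1:\ t_i-t_{i-1}\ge e^{-\Lambda}/n\text{ for all }i\bigr\}.
\]
An \emph{estimator} is a measurable function of $(X_{t_0},\dots,X_{t_n})$ alone. We put
\[
\nu=\tfrac12\min(H_-,1-H_+),\qquad m=\lceil 2/(1-H_+)\rceil\ge3.
\]
The constants $c,C>0$ depend only on $H_\pm$ and $M$, and may change from line to line. For a nondegenerate centered Gaussian vector $G$ with density $\varphi$ and a bounded function $\psi$, the expression $\E\,\partial^\alpha\psi(G)$ means $\int\psi\,(-\partial)^\alpha\varphi$.

A \emph{block} is the vector $Z=(\sigma B^H_{s_i}-\sigma B^H_{s_{i-1}})_{1\le i\le m}$, where $s_0,\dots,s_m$ is strictly increasing or strictly decreasing. Its \emph{lengths} are $\ell_i=|s_i-s_{i-1}|$ and its \emph{span} is the interval between $s_0$ and $s_m$. Write $\ell_{i,l}=\ell_i+\dots+\ell_l$, an empty sum being zero. The covariance of $Z$ is $\sigma^2\Sigma^H(\ell)$, where $\Sigma^H_{ii}=\ell_i^{2H}$ and
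\begin{equation}\label{eq:cov}
\Sigma^H_{il}=\tfrac12\bigl(\ell_{i,l}^{2H}-\ell_{i+1,l}^{2H}\bigr)-\tfrac12\bigl(\ell_{i,l-1}^{2H}-\ell_{i+1,l-1}^{2H}\bigr),\qquad i<l.
\end{equation}
Equivalently, the increments of $B^H$ over non-overlapping intervals $I,\tilde I$ have covariance
\begin{equation}\label{eq:int}
H(2H-1)\int_I\int_{\tilde I}|t-s|^{2H-2}\,dt\,ds.
\end{equation}
By the moving average representation \eqref{eq:mvn}, the conditional variance of an increment given the past is at least $c$ times its variance. Hence the correlation matrix $\rho$ of any block has determinant at least $c^m$, and
\begin{equation}\label{eq:lnd}
\rho\ge\lambda I
\end{equation}
for a constant $\lambda>0$ that does not depend on the lengths.

The \emph{trend moments} of a bounded function $\Phi:\R^m\to\R$ on a block are
\[
\tau_k(\Phi)=\frac{d^k}{d\theta^k}\,\E\,\Phi\bigl(Z+\theta\,\sigma\ell_{1,m}^{H-1}\,\ell\bigr)\Big|_{\theta=0},\qquad k\ge0.
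\]
Thus $\tau_0$ is the mean. For the square of a second order difference with the correct weights, all higher trend moments vanish. The next lemma shows that this property is what removes the effect of long memory.

\begin{lemma}\label{lem:var}
Let $Z^1,\dots,Z^p$, $p\le n$, be blocks with non-overlapping spans. Suppose that $|\tau_k(\Phi)|\le\eta$ for $1\le k\le m$ on each of them. Then
\[
\Var\sum_{j=1}^p\Phi(Z^j)\le C\bigl(\norm{\Phi}_\infty^2\,n+\eta^2n^{2-\nu}\bigr).
\]
One may always take $\eta=C\norm\Phi_\infty$.
\end{lemma}

\begin{proof}
On a given block write $\Phi(Z)=\phi(G)$, where $G$ is $Z$ with its components scaled to unit variance. Put $\mu_i=(\ell_i/\ell_{1,m})^{1-H}$, $\omega^2=\mu^\top\rho^{-1}\mu$ and $G_0=\mu^\top\rho^{-1}G/\omega$. Then $c\le\omega\le C$ by \eqref{eq:lnd}, the variable $G_0$ is standard normal, and
\[
\tau_k=\E(\mu\cdot\partial)^k\phi(G)=\omega^k\,\E[\phi(G)\mathrm{He}_k(G_0)],
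\]
where $\mathrm{He}_k$ is the Hermite polynomial. This gives the last assertion. Fix bounded functions $g_1,\dots,g_m$ with $\E[g_k(G_0)\mathrm{He}_l(G_0)]=\delta_{kl}$ for $1\le k,l\le m$, and split
\[
\phi=\phi^{(1)}+\phi^{(2)},\qquad \phi^{(2)}(G)=\sum_{k=1}^m\omega^{-k}\tau_k\,g_k(G_0).
\]
Then $\norm{\phi^{(2)}}_\infty\le C\eta$ and $\norm{\phi^{(1)}}_\infty\le C\norm\Phi_\infty$, and the trend moments of $\phi^{(1)}$ of orders $1,\dots,m$ vanish.

Consider a second block $\tilde G$ whose span is at distance $g=\ell_{1,m}/\theta$ from the first, with $\theta\le1$. Denote the intervals of the two blocks by $I_i$ and $\tilde I_j$. By \eqref{eq:int},
\[
\Cov(G_i,\tilde G_j)=\ell_i^{-H}\int_{I_i}\zeta_j(s)\,ds,\qquad
\zeta_j(s)=\pm H(2H-1)\,\tilde\ell_j^{-H}\int_{\tilde I_j}|t-s|^{2H-2}dt.
\]
Since $\int_{\tilde I_j}|t-s|^{H-1}dt\le\tilde\ell_j^H/H$, we have $|\zeta_j|\le Cg^{H-1}$ and $|\zeta_j'|\le Cg^{H-2}$ on the first span. So the cross-covariance matrix is $\mu w^\top+O(\theta^{2-H})$ for a vector $w$ with $|w|\le C\theta^{1-H}$.

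Regard $\E[\phi(G)\tilde\phi(\tilde G)]$ as a function of the cross-covariance matrix. By \eqref{eq:lnd}, its derivatives up to order $m+1$ are bounded by $C\norm\phi_\infty\norm{\tilde\phi}_\infty$ in a fixed neighborhood of zero. By \eqref{eq:heat}, its $k$-th derivative at zero in the direction $\mu w^\top$ is $\E(\mu\cdot\partial)^k\phi(G)\;\E(w\cdot\partial)^k\tilde\phi(\tilde G)$. Taylor's formula and $(m+1)(1-H)\ge2$ give
\[
|\Cov(\phi^{(1)},\tilde\phi^{(1)})|\le C\norm\Phi_\infty^2\,\theta^{1+\nu},\qquad
|\Cov(\phi^{(2)},\tilde\phi^{(2)})|\le C\eta^2\theta^{\nu}.
\]
These bounds are trivial when $\theta$ is bounded away from zero.

Assign each pair of blocks to a member with the shorter span. Among the spans on one side of a given span that are at least as long as it, the $j$-th nearest has $\theta\le1/(j-1)$ for $j\ge2$. Summing over $j\le n$ and over the blocks finishes the proof.
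\end{proof}

\section{Nonlinear filters}\label{sec:filters}

\subsection{Filters that do not use the times}

Let $c_0\in(0,1]$ be the constant of Lemma~\ref{lem:mellin} below, and put
\[
b=\frac2{c_0}\log\log n,\qquad K=18+\frac{8m+11}{\nu}.
\]
Given $L\in[b,\log n]$, a \emph{scale vector} is a point $z\in\mathbb Z^m$ with
\[
Kb\le z_{i+1}-z_i\le L,\qquad 1\le i<m.
\]
It is a guess for the logarithms of the standard deviations in a block. The letter $h$ denotes a guess for $H$.

\begin{theorem}\label{th:filter}
Let $n$ be large. For every $h\in[H_-,H_+]$ and every scale vector $z$ there are functions $\Phi^0_{h,z},\Phi^1_{h,z}:\R^m\to\R$, bounded by $e^{CL}$, such that the following holds for all $H\in[H_-,H_+]$, all $\sigma>0$ and all lengths $\ell\in(0,\infty)^m$.
\begin{enumerate}
\item There are numbers $s^0,s^1\ge0$ with
\[
|\tau_0(\Phi^0_{h,z})-(H-h)s^0|\le n^{-2},\qquad
|\tau_0(\Phi^1_{h,z})-(H-h)s^1|\le e^{CL}(H-h)^2+n^{-2}.
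\]
If $|\log(\sigma\ell_i^H)-z_i|\le1$ for all $i$, then $s^0,s^1\ge e^{-CL}$.
\item For $1\le k\le m$ we have $|\tau_k(\Phi^1_{h,z})|\le e^{CL}|H-h|+n^{-2}$.
\end{enumerate}
\end{theorem}

The function $\Phi^0$ will locate $H$ roughly, and $\Phi^1$ takes the place of the filter of order two. The proof is given in Section~\ref{sec:proof}, after two lemmas.

\subsection{Auxiliary results on Gaussian expectations}

We write $|y|=\max_i|y_i|$ and denote the $i$-th unit vector by $\one_i$. The letter $\eps$ always denotes an element of $\{0,1\}^m$. For bounded $\psi$, $y\in\R^m$, a correlation matrix $\rho$ and $G\sim N(0,\rho)$ with density $\varphi_\rho$, put
\[
J_\alpha(y,\rho)=e^{\alpha\cdot y}\,\E\,\partial^\alpha\psi(e^{y_1}G_1,\dots,e^{y_m}G_m)=\int\psi(e^{y_1}x_1,\dots,e^{y_m}x_m)\,(-\partial)^\alpha\varphi_\rho(x)\,dx.
\]
By \eqref{eq:heat},
\begin{equation}\label{eq:J}
\partial_{\rho_{ij}}J_\alpha=J_{\alpha+\one_i+\one_j}\quad(i<j),\qquad
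J_{\alpha+2\cdot\one_i}(y,I)=(\partial_{y_i}-\alpha_i)J_\alpha(y,I).
\end{equation}
So the $2^m$ functions $J_\eps(\cdot,I)$ determine all the others. We first show that they can be prescribed. All holomorphic functions of $y$ below are real at real points. Both lemmas are also used in dimension $2$ in place of $m$, and $c_0$ is chosen to serve in both dimensions.

\begin{lemma}\label{lem:mellin}
Let $V_\eps$ be entire functions with $|V_\eps(y)|\le\exp(-\frac14\sum_i\cosh\re y_i)$ for $|\im y|\le1$. Then there is a real function $\psi$ with $\norm\psi_\infty\le C$ and $J_\eps(y,I)=V_\eps(y)$ for all $\eps$, such that
\[
|J_\alpha(y,\rho)|\le C_\alpha\exp\bigl(-e^{c_0|y|}\bigr)\qquad\text{for all }y\in\R^m\text{ and }\rho\ge\lambda I.
\]
\end{lemma}

\begin{proof}
Let $\hat V_\eps(s)=\int_{\R^m}V_\eps(y)e^{-s\cdot y}dy$. Shifting each line of integration by $\pm \mathrm i$ gives
\[
|\hat V_\eps(s)|\le p^{Cp}e^{-\sum_i|\im s_i|}\qquad\text{for }|\re s|\le p,\ p\ge2.
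\]
With the homogeneous functions $k_{j,s}$ of \eqref{eq:k}, define
\[
\psi(x)=\sum_\eps\frac1{(2\pi \mathrm i)^m}\int_{\re s=0}\hat V_\eps(s)\prod_ik_{\eps_i,s_i}(x_i)\,ds.
\]
This function is real, and it is bounded by \eqref{eq:stirling}. For a standard normal $G_0$ and $j,j'\in\{0,1\}$ we have $\E[G_0^{j'}k_{j,s}(e^uG_0)]=\delta_{jj'}e^{su}$. Fourier inversion therefore gives $J_\eps(y,I)=V_\eps(y)$.

For general $\alpha$ and $\rho$, homogeneity gives
\[
J_\alpha(y,\rho)=\sum_\eps\frac1{(2\pi \mathrm i)^m}\int_{\re s=0}\hat V_\eps(s)\,e^{s\cdot y}F_\eps(s)\,ds,\qquad
F_\eps(s)=\Bigl\langle\bigotimes_ik_{\eps_i,s_i},\,(-\partial)^\alpha\varphi_\rho\Bigr\rangle.
\]
The function $F_\eps$ is entire. To bound it, apply Parseval's identity and \eqref{eq:fourier} in the variables with $\re s_i<-\frac12$. All exponents then have real part at least $-\frac12$. Every partial Fourier transform of $\partial^\alpha\varphi_\rho$ is bounded by $C_\alpha e^{-c|x|^2}$, uniformly in $\rho\ge\lambda I$. Hence, by \eqref{eq:stirling},
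\[
|F_\eps(s)|\le C_\alpha\,p^{Cp}e^{0.9\sum_i|\im s_i|}\qquad\text{for }|\re s|\le p.
\]
Moving the contours to $\re s_i=-p\sgn y_i$ yields $|J_\alpha|\le C_\alpha p^{Cp}e^{-p|y|}$. Now take $p=\max(2,e^{|y|/(2C)})$.
\end{proof}

Next we prescribe the same functions on a curved manifold $\rho=\rho(y)$. Let $D_r=\{y\in\mathbb C^m:|y|<r\}$. For $u=(u_\eps)$ let $\norm u_r=\max_\eps\sup_{D_r}|u_\eps|$. Put
\[
d=\lceil e^b\rceil,\qquad\chi(y)=\exp\Bigl(-\sum_i\cosh y_i\Bigr).
\]
Call a symmetric matrix with unit diagonal \emph{nearly diagonal} if its other entries have modulus at most $e^{-(8m+10)b}$.

\begin{lemma}\label{lem:cauchy}
Let $n$ be large. Let $\rho(y)$ be holomorphic and nearly diagonal on $D_{7b}$, and let $u$ be holomorphic with $U=\norm u_{7b}<\infty$. Then there is $\psi$ with $\norm\psi_\infty\le CdU$ such that:
\begin{enumerate}
\item $|J_\alpha(y,\rho')|\le C_\alpha dU\exp(-e^{c_0|y|})$ for all $y\in\R^m$ and $\rho'\ge\lambda I$;
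\item $J_\eps(y,\rho(y))=\chi(y)(u_\eps(y)+\tilde u_\eps(y))$ for real $y\in D_{2b}$, where $\tilde u$ is holomorphic and $\norm{\tilde u}_{2b}\le C2^{-d}U$;
\item $|J_\eps(y,\rho')-\chi(y)u_\eps(y)|\le Ce^{-b}U\chi(y)$ for real $y\in D_{2b}$ and every real nearly diagonal $\rho'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend a holomorphic vector $v=(v_\eps)$ to all multi-indices by
$v_{\alpha+2\cdot\one_i}=(\partial_{y_i}-\sinh y_i-\alpha_i)v_\alpha$, and set
\[
(T_\rho v)_\eps=\sum_{k\ge0}\frac1{k!}\sum_{i_1<j_1,\dots,i_k<j_k}\rho_{i_1j_1}\cdots\rho_{i_kj_k}\;v_{\eps+\one_{i_1}+\one_{j_1}+\dots+\one_{i_k}+\one_{j_k}}.
\]
Each $v_\alpha$ in the $k$-th term comes from a component of $v$ by at most $k+m$ first order operators. Let $2b\le r\le7b$ and $k\ge1$, and allow each operator a loss of radius $1/(d(k+m))$. By Cauchy's estimate it then has norm at most $Cke^{8b}$. So for nearly diagonal $\rho$,
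\begin{equation}\label{eq:contract}
\norm{T_\rho v-v}_{r-1/d}\le\sum_{k\ge1}\frac{(m^2e^{-(8m+10)b})^k}{k!}(Cke^{8b})^{k+m}\norm v_r\le e^{-b}\norm v_r.
\end{equation}
Write $T=T_{\rho(\cdot)}$ and $v=\sum_{j<d}(\mathrm{id}-T)^ju$. Then $Tv-u=-(\mathrm{id}-T)^du$, so
\[
\norm{v-u}_{6b}\le2e^{-b}U,\qquad\norm{Tv-u}_{6b}\le e^{-bd}U.
\]

Let $P$ be the Taylor polynomial of $v$ at zero of total degree $d$. The homogeneous part of $v$ of degree $j$ is bounded by $2U(|y|/6b)^j$. Hence
\[
\norm{P-v}_{3b}\le2^{1-d}U,\qquad|P_\eps(y)|\le2(d+1)U\max(1,|y|/6b)^d.
\]
For $|\im y|\le1$ we have $|\chi(y)|\le\exp(-\frac12\sum_i\cosh\re y_i)$, since $\cos1>\frac12$. If moreover $|y|\ge6b$, then $d\log(|y|/6b)\le2|y|e^{|y|/6}\le\frac14\sum_i\cosh\re y_i$. Thus Lemma~\ref{lem:mellin} applies to $\chi P/(2(d+1)U)$. It yields $\psi$ with the stated bound, with property 1, and with $J_\eps(\cdot,I)=\chi P_\eps$.

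The function $J_\eps(y,\cdot)$ is holomorphic in a fixed neighborhood of $I$. By \eqref{eq:J}, its Taylor series at $I$, evaluated at $\rho'$, is $\chi\,(T_{\rho'}P)_\eps$. Property 2 follows with $\tilde u=T(P-v)+(Tv-u)$. Property 3 follows from \eqref{eq:contract} and $\norm{P-u}_{3b}\le Ce^{-b}U$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:filter}}\label{sec:proof}

\begin{proof}
Call a quantity \emph{moderate} if it is bounded by $e^{CL}$, and \emph{negligible} if it is bounded by $e^{CL}2^{-\log^2n}$. Negligible quantities are at most $n^{-2}$ for large $n$. Note that $d\ge e^{c_0b}=\log^2n$.

Both filters will have the form $\Phi(Z)=\psi(e^{-z_1}Z_1,\dots,e^{-z_m}Z_m)$, with $\psi$ from Lemma~\ref{lem:cauchy} and moderate $U$. For a block with correlation matrix $\rho$, put $y_i=\log(\sigma\ell_i^H)-z_i$. Then
\begin{equation}\label{eq:tau}
\tau_k(\Phi)=\sum_{|\alpha|=k}\frac{k!}{\alpha!}\prod_i\Bigl(\frac{\ell_i}{\ell_{1,m}}\Bigr)^{(1-H)\alpha_i}J_\alpha(y,\rho),
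\end{equation}
where $|\alpha|=\sum_i\alpha_i$ for multi-indices. If $|y|>b$, these numbers are negligible for $0\le k\le m$, by \eqref{eq:lnd} and property 1 of Lemma~\ref{lem:cauchy}. The assertions then hold with $s^j=0$. So only $|y|\le b$ has to be considered. The filter $\Phi^0$ will depend on $Z_1,Z_2$ alone, and for it $y$ means $(y_1,y_2)$.

\medskip\noindent\emph{Step 1: the correlations.}
For $h'\in[H_-,H_+]$ and $y\in D_{9b}$ put
\[
a_i=a_i(h',y)=\exp\bigl((z_i-z_m+y_i)/h'\bigr).
\]
The lengths of the block above are proportional to $a(H,y)$. Powers of $a_i$ are defined through this exponent. The numbers $a_i^{\pm1}$ are moderate, and $|a_i/a_{i+1}|\le\vartheta:=e^{-(K-18)b}$. We extend $\Sigma=\Sigma^{h'}(a)$ holomorphically to $D_{9b}$ by factoring out the last term of each sum in \eqref{eq:cov}. For $i<l$ this gives
\begin{equation}\label{eq:expand}
\Sigma_{il}=h'a_ia_l^{2h'-1}\bigl(1+O(\vartheta)\bigr)+O\bigl(|a_ia_{l-1}^{2h'-1}|\bigr),
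\end{equation}
where the last term does not depend on $y_l$. So the correlations $\rho^{h'}_{il}(y)=\Sigma_{il}/(a_i^{h'}a_l^{h'})$ are $O(\vartheta^\nu)$. By the choice of $K$, the matrix $\rho^{h'}(y)$ is nearly diagonal.

For real $y\in D_{9b}$, the ratio $r=(a_i/a_{i+1})^{h'}<1$ does not depend on $h'$, and
\[
\rho^{h'}_{i,i+1}=\frac{(1+r^{1/h'})^{2h'}-1-r^2}{2r}.
\]
Its derivative in $h'$ is
\[
\dot\rho^{h'}_{i,i+1}=\frac{(1+r^{1/h'})^{2h'}}r\Bigl(\log(1+r^{1/h'})+\frac{r^{1/h'}\log(1/r)}{h'(1+r^{1/h'})}\Bigr).
\]
Therefore
\begin{equation}\label{eq:dot}
e^{-CL}\le\tfrac12(a_i/a_{i+1})^{1-h'}\le\dot\rho^{h'}_{i,i+1}\le C.
\end{equation}

\medskip\noindent\emph{Step 2: the filter $\Phi^0$.}
Apply Lemma~\ref{lem:cauchy} in dimension two with the correlation $\rho^h_{12}(y)$, with $u_{(1,1)}=1$ and all other $u_\eps=0$. By \eqref{eq:J},
\[
\tau_0(\Phi^0)=J_0(y,\rho^h)+\int_h^HJ_{(1,1)}(y,\rho^{h'})\,\dot\rho^{h'}_{12}\,dh'.
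\]
The first term is negligible by property 2, and $J_{(1,1)}\ge\chi/2$ by property 3. With \eqref{eq:dot} this proves the assertions on $\Phi^0$.

\medskip\noindent\emph{Step 3: trend moments in terms of Cauchy data.}
From now on $a=a(h,y)$, $\Sigma=\Sigma^h(a)$ and $\kappa=2h-1$. For an arbitrary bounded $\psi$ and real $y$, define a linear functional on polynomials in $\xi_1,\dots,\xi_m$ by
\[
\langle\xi^\alpha\rangle=a^{(1-h)\alpha}J_\alpha(y,\rho^h(y))=a^\alpha\,\E\,\partial^\alpha\Psi(W).
\]
Here $W\sim N(0,\Sigma)$, and $\Psi(w)=\psi((e^{z_m-z_i}w_i)_i)$ does not depend on $y$. Let $Y_j=\xi_1+\dots+\xi_j$. At $H=h$, formula \eqref{eq:tau} reads $\tau_k=a_{1,m}^{-k(1-h)}\langle Y_m^k\rangle$.

Differentiating in $y_j$ and using \eqref{eq:heat}, we find
\begin{equation}\label{eq:lower}
\langle q_j\xi^\alpha\rangle=a_j^{2-2h}\Bigl(\partial_{y_j}-\frac{\alpha_j}h\Bigr)\langle\xi^\alpha\rangle,\qquad
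q_j=\frac{a_j^{2-2h}}2\sum_{i,l}\frac{\partial_{y_j}\Sigma_{il}}{a_ia_l}\,\xi_i\xi_l.
\end{equation}
We compute the coefficients of $q_j$ on $D_{8b}$ from \eqref{eq:expand} and Cauchy's estimate. The only square is $\xi_j^2$, with coefficient $1$. For $i<l$, the coefficient of $\xi_i\xi_l$ is $\kappa+O(\vartheta)$ if $j=l$. It is $O(\vartheta^{2-2h}+\vartheta)$ if $i\le j<l$, and zero otherwise. Hence
\[
q_j=q_j^0+O(e^{-b}),\qquad q_j^0=\xi_j(\xi_j+\kappa Y_{j-1}).
\]

In the lexicographic order with $\xi_m>\dots>\xi_1$, the polynomial $\xi^\eps\prod_j(q_j^0)^{\beta_j}$ has leading term $\xi^{\eps+2\beta}$. So these polynomials, with $|\eps|+2|\beta|=k$, form a basis of the homogeneous polynomials of degree $k$, and the transition matrix is unitriangular. For $k\le m$ and large $n$, the polynomials $\xi^\eps\prod_jq_j^{\beta_j}$ therefore form a basis too. The coordinates of a fixed polynomial in it are holomorphic on $D_{8b}$, and within $O(e^{-b})$ of its coordinates in the unperturbed basis.

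By \eqref{eq:lower}, a factor $q_j$ can be traded for a derivative in $y$, which lowers the degree by two. Induction on the degree gives, for $0\le k\le m$,
\begin{equation}\label{eq:triangular}
\langle Y_m^k\rangle=\sum_{|\eps|=k}c_\eps(y)\langle\xi^\eps\rangle+\sum_{|\eps|\le k-2}\mathcal D_{k,\eps}\langle\xi^\eps\rangle.
\end{equation}
Here $c_\eps$ is the coordinate of $Y_m^k$ along $\xi^\eps$. The $\mathcal D_{k,\eps}$ are differential operators in $y$ of order at most $m$. They do not depend on $\psi$, and their coefficients are holomorphic and moderate on $D_{8b-1}$.

We claim that $c_\eps$ stays away from zero. Modulo $q_j^0$ we have $\xi_j^p\equiv\xi_j(-\kappa Y_{j-1})^{p-1}$ for $p\ge1$. The binomial theorem then gives
\[
Y_j^k\equiv Y_{j-1}^k+[k]\,\xi_jY_{j-1}^{k-1},\qquad[k]=\sum_{p=1}^k\binom kp(-\kappa)^{p-1}=\sum_{p=0}^{k-1}(2-2h)^p\ge1.
\]
By induction on $j$,
\begin{equation}\label{eq:factorial}
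Y_m^k\equiv[1][2]\cdots[k]\sum_{|\eps|=k}\xi^\eps\pmod{q_1^0,\dots,q_m^0}.
\end{equation}
In degree $k$, the ideal generated by the $q_j^0$ is spanned by the basis elements with $\beta\ne0$. Thus $c_\eps=[1]\cdots[k]+O(e^{-b})$, which proves the claim.

\medskip\noindent\emph{Step 4: the filter $\Phi^1$.}
Identify $\eps$ with its support. We choose $u$ so that the right side of \eqref{eq:triangular} vanishes for $0\le k\le m$ when each $\langle\xi^\eps\rangle$ is replaced by $a^{(1-h)\eps}\chi u_\eps$. First put
\[
u_{\{1,2\}}=1,\qquad u_{\{2,3\}}=-\frac{c_{\{1,2\}}}{c_{\{2,3\}}}\Bigl(\frac{a_1}{a_3}\Bigr)^{1-h},
\]
and $u_\eps=0$ for all other $\eps$ with $|\eps|\le2$. This settles $k\le2$. For $k=3,\dots,m$ in turn, solve the $k$-th equation for $u_{\{1,\dots,k\}}$, with the other $u_\eps$ of degree $k$ equal to zero. On $D_{8b}$ each ratio $\partial^\alpha\chi/\chi$ is moderate. So $u$ is holomorphic and moderate on $D_{7b}$.

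Let $\psi$ be given by Lemma~\ref{lem:cauchy} for $u$ and $\rho^h$, and let $\Phi^1$ be the corresponding filter. Fix a real $y$ with $|y|\le b$. By property 2, \eqref{eq:triangular} and Cauchy's estimate, $\langle Y_m^k\rangle$ is negligible. Hence $\tau_0,\dots,\tau_m$ are negligible at $H=h$.

Now regard \eqref{eq:tau} as a function of $H$ with $y$ fixed. Its first two derivatives are moderate, by \eqref{eq:cov}, \eqref{eq:J} and property 1. This proves assertion 2. By \eqref{eq:J} and property 2, the derivative of $\tau_0$ at $H=h$ differs by a negligible amount from
\[
s^1:=\chi\bigl(\dot\rho^h_{12}+\dot\rho^h_{23}\,u_{\{2,3\}}\bigr)\ge\chi\,(a_1/a_2)^{1-h}\bigl(\tfrac12-C\vartheta^{1-h}\bigr)\ge\chi\,e^{-CL},
\]
where we used \eqref{eq:dot}. Taylor's formula gives assertion 1 for $\Phi^1$.
\end{proof}

\section{Estimation of the Hurst parameter}\label{sec:est}

\begin{theorem}\label{th:upper}
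There is a constant $C$ with the following property. For every sequence $\Lambda=\Lambda_n\ge0$ there are estimators $\hat H_n$ such that
\[
\sup_{\Theta}\ \sup_{\mathcal T_n(\Lambda)}\ \PP\Bigl(|\hat H_n-H|>n^{-1/2}(\log n)^Ce^{C\sqrt{\Lambda\log\log n}}\Bigr)\longrightarrow0.
\]
\end{theorem}

We first show that every grid contains many tuples to which the filters respond. For an integer $N$, let $\mathcal I_N$ be the set of strictly monotone tuples $(i_0,\dots,i_m)$ in $\{0,\dots,n\}$ with $|i_m-i_0|\le N$.

\begin{lemma}\label{lem:design}
Let $L=K'(b+\sqrt{b\Lambda})$ with a sufficiently large constant $K'$, and suppose that $n$ is large and $e^L\le n/2$. There is an integer $N\le e^L$ such that, for every grid in $\mathcal T_n(\Lambda)$, at least $n/(4N)$ tuples in $\mathcal I_N$ have lengths $\ell_j=|t_{i_j}-t_{i_{j-1}}|$ with
\[
(Kb+1)/H_-\le\log(\ell_{j+1}/\ell_j)\le L-1,\qquad1\le j<m.
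\]
\end{lemma}

\begin{proof}
Put $R=\lceil2+2e^{(Kb+1)/H_-}\rceil$, $p=\max(1,\lceil\sqrt{\Lambda/b}\,\rceil)$ and $N=R^{2mp}$. Then $N\le e^L$ if $K'$ is large. The grid contains at least $n/(2N)$ non-overlapping runs of $N$ consecutive spacings. At least $n/(4N)$ of them have total length at most $4N/n$. It suffices to find one tuple in each such run.

Let $S_0$ be the set of its $N+1$ points. Given $S_k$, cut its convex hull into $R$ equal intervals, and let $S_{k+1}$ consist of the points in a most populated one. Then $S_{2mp}$ has at least two points. The diameters $\delta_k$ of $S_k$ satisfy $\delta_{k+1}\le\delta_k/R$ and $\delta_0/\delta_{2mp}\le4Ne^\Lambda$. So for some $0\le j<p$,
\[
\delta_{2mj}/\delta_{2m(j+1)}\le(4Ne^\Lambda)^{1/p}\le4R^{2m}e^{\sqrt{b\Lambda}}.
\]
Fix $s_0\in S_{2mp}$, and let $x_k$ be a point of $S_k$ farthest from $s_0$. Then $\delta_k/2\le|x_k-s_0|\le\delta_k$. Among the $2m$ points $x_k$ with $2mj\le k<2m(j+1)$, at least $m$ lie on the same side of $s_0$. Call $m$ of them $s_1,\dots,s_m$, in order of increasing distance from $s_0$. These distances grow by factors of at least $R/2$. Hence
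\[
R/2-1\le\ell_{i+1}/\ell_i\le8R^{2m}e^{\sqrt{b\Lambda}},
\]
and the claim follows if $K'$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
By Lemma~\ref{lem:drift} in the Appendix we may take $f=0$. With $L$ and $N$ as in Lemma~\ref{lem:design}, we have to achieve the error $n^{-1/2}e^{CL}$. This is trivial if $e^L>n/2$, so assume the contrary. For $j=0,1$ put
\[
V^j(h)=\sum_z\ \sum_{(i_0,\dots,i_m)\in\mathcal I_N}\Phi^j_{h,z}\bigl(X_{t_{i_1}}-X_{t_{i_0}},\dots,X_{t_{i_m}}-X_{t_{i_{m-1}}}\bigr),
\]
where $z$ runs over the scale vectors with $|z|\le\log^3n$. There are at most $ne^{CL}$ terms.

\medskip\noindent\emph{Mean and variance.}
For each tuple from Lemma~\ref{lem:design}, the vector $z_i=\lfloor\log(\sigma\ell_i^H)\rfloor$ is a scale vector. It occurs in the sum, because $\Lambda\le L^2\le\log^2n$. So at least $n/(4N)$ terms have $s^j\ge e^{-CL}$ in Theorem~\ref{th:filter}, and all terms have $s^j\ge0$.

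Fixing $z$, the offsets $i_k-i_0$ and the residue of $i_0$ modulo $N$ splits the sum into at most $e^{CL}$ sums over blocks with non-overlapping spans. Lemma~\ref{lem:var} applies to each of them, with $\eta=e^{CL}$ for $\Phi^0$ and with $\eta$ from assertion 2 of Theorem~\ref{th:filter} for $\Phi^1$.

Write $\delta=|H-h|$ and $Q=e^{C_1L}$, where $C_1\ge1$ is a large constant. We have shown that
\begin{gather*}
\sgn(H-h)\,\E V^j(h)\ge n\delta/Q-nQ\,(j\delta^2+n^{-2}),\\
\Var V^0(h)\le Qn^{2-\nu},\qquad\Var V^1(h)\le Q\,(n+\delta^2n^{2-\nu}).
\end{gather*}
Note that $Q\ge e^b\ge\log^2n$. We may assume that $Q^{10}\le n^\nu$, since otherwise $n^{-1/2}Q^{5/\nu}\ge1$ and there is nothing to prove.

\medskip\noindent\emph{The estimator.}
Let $r_k=(3/4)^k$, and let $\mathcal H_k$ be the set of points of $H_-+(r_k/8)\mathbb Z$ in $[H_-,H_+]$. Put $V_k=V^0$ if $r_k>Q^{-3}$, and $V_k=V^1$ otherwise. Start from $h_0=H_-$, and let $h_{k+1}$ be a point of $\mathcal H_{k+1}$ nearest to
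\[
h_k+\tfrac12r_k\sgn V_k(h_k).
\]
Stop at the first $k_*$ with $r_{k_*}\le Q^2n^{-1/2}$, and set $\hat H_n=h_{k_*}$.

Let $k<k_*$ and $h\in\mathcal H_k$ with $r_k/8\le\delta\le r_k$. Then $\sgn(H-h)\E V_k(h)\ge n\delta/(2Q)$ for large $n$. By Chebyshev's inequality, the probability that $V_k(h)$ does not have the sign of $H-h$ is at most
\[
\frac{4Q^3n^{-\nu}}{\delta^2}\le\frac CQ\quad\text{if }V_k=V^0,\qquad
4Q^3\Bigl(\frac1{n\delta^2}+n^{-\nu}\Bigr)\le\frac CQ\quad\text{if }V_k=V^1.
\]
There are at most $C\log n$ such pairs $(k,h)$. So with probability at least $1-C/\log n$, all these signs are correct.

On this event $|h_k-H|\le r_k$ for all $k\le k_*$, by induction. Indeed, after the $k$-th step and before rounding, the distance to $H$ is at most $r_k/2$ if $|h_k-H|\ge r_k/8$, and at most $5r_k/8$ otherwise. Rounding adds at most $r_k/8$. Hence $|\hat H_n-H|\le Q^2n^{-1/2}$.
\end{proof}

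\begin{remark}
If the spacings are at least $c/n$, the error is $n^{-1/2}(\log n)^C$. The single choice $\Lambda=\log n\log\log n$ covers every separation $n^{-A}$ for large $n$, with error $n^{-1/2}\exp((\log n)^{1/2+o(1)})$. So $A$ need not be known.
\end{remark}

\begin{remark}
By conditioning, the theorem covers random times that are independent of $B^H$. For example, take an ordered i.i.d.\ sample from an unknown law on $[0,1]$ whose distribution function is $\beta$-H\"older for some $\beta>0$. The law may be singular or carried by a Cantor set. The spacings are at least $n^{-3/\beta}$ with probability $1-O(1/n)$, so the error is $n^{-1/2+o(1)}$. Times that depend on the path are not covered.
\end{remark}

\section{A lower bound}\label{sec:lower}

The loss in Theorem~\ref{th:upper} is unavoidable up to the factor $\sqrt{\log\log n}$ in the exponent. On a grid of Cantor type, a change of $H$ can be almost hidden by a change of the times.

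\begin{theorem}\label{th:lower}
There are constants $A_0,c>0$ such that, for every sequence $\Lambda=\Lambda_n\ge A_0\log n$,
\[
\liminf_{n\to\infty}\ \inf_{\hat H}\ \sup_\Theta\ \sup_{\mathcal T_n(\Lambda)}\PP\Bigl(|\hat H-H|\ge c\min\bigl\{1,\,n^{-1/2}e^{c\sqrt\Lambda}\bigr\}\Bigr)\ge\frac12.
\]
This remains true if it is known that $x=0$, $f=0$ and $\sigma=1$.
\end{theorem}

\begin{proof}
Let $R\ge4$ be a large constant, and put $A_0=8\log R$ and
\[
p=\lceil\log_2(n+1)\rceil,\qquad k=\min\bigl\{p,\ \lfloor\sqrt{\Lambda/(4\log R)}\rfloor\bigr\}.
\]
For large $n$ we have $\Lambda\ge4p\log R$, so $k\ge\lfloor\sqrt p\rfloor$. Put $R_j=R^k$ for $j<k$ and $R_j=R$ for $j\ge k$. Define $\gamma_p=1$ and $\gamma_j=\gamma_{j+1}/R_j$ for $0\le j<p$. For $1\le i<2^p$, let the \emph{level} $v(i)$ be the exponent of $2$ in $i$.

Let $\delta_0=\min(H_+-H_-,H_+/2)$. For $h\in[H_+-\delta_0,H_+]$, observe $B^h$ on the grid that starts at zero and whose $i$-th spacing is $\gamma_{v(i)}^{H_+/h}$. The total length is at most $1$, and every spacing is at least $R^{-2(k^2+p)}\ge e^{-\Lambda}$. So the first $n+1$ points form a grid in $\mathcal T_n(\Lambda)$. The variances of the increments do not depend on $h$. It remains to compare their correlation matrices $\rho^h$.

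Consider two of the intervals, with lengths $a\le a'$ and at distance $g\ge0$. By \eqref{eq:int} their correlation is
\[
h(2h-1)\int_0^1\!\!\int_0^1\Bigl(\frac{aa'}{(g+sa+s'a')^2}\Bigr)^{1-h}ds\,ds'.
\]
Since $g+sa+s'a'\ge\max\{sa,\,s'(g+a')\}$, the integrand is at most
\[
s^{-(1-h-\nu)}\,s'^{-(1-h+\nu)}\Bigl(\frac a{g+a'}\Bigr)^\nu.
\]
Its logarithmic derivative in $h$, including the dependence of $a,a',g$ on $h$, is bounded by $C(k^2+\log(1/s))$.

Now let $i\ne i'$ with $j=v(i)\le v(i')$. Let $j+u$ be the largest level among the indices from $i$ to $i'$ inclusive. Then $u\ge1$, because two indices of equal level are separated by one of higher level. Moreover $a/(g+a')\le\gamma_j/\gamma_{j+u}$. Hence
\begin{equation}\label{eq:cantor}
|\rho^h_{ii'}|+k^{-2}|\partial_h\rho^h_{ii'}|\le C\,(R_jR^{u-1})^{-\nu}.
\end{equation}
Both indices lie in one dyadic interval of $2^{j+u+1}$ integers. So, for given $u$, a fixed index has at most $2^{u+1}$ partners of equal or higher level, and at most $u2^u$ partners of lower level. Choose $R$ so large that $R^\nu\ge4$ and that, by \eqref{eq:cantor}, the off-diagonal absolute row sums of $\rho^h$ are at most $\frac12$. Then the spectrum of $\rho^h$ lies in $[\frac12,\frac32]$.

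There are $2^{p-1-j}$ indices of level $j$. Therefore
\[
\norm{\partial_h\rho^h}_{\mathrm{HS}}^2\le Ck^4\sum_{j<p}2^{p-j}R_j^{-2\nu}\le
\begin{cases}Ck^4\,n2^{-k},&k<p,\\ Ck^4\,2^{-k},&k=p.\end{cases}
\]
Take $\delta=\delta_0\min(1,n^{-1/2}2^{k/4})$ if $k<p$, and $\delta=\delta_0$ if $k=p$. In both cases
\[
\norm{\rho^{H_+}-\rho^{H_+-\delta}}^2_{\mathrm{HS}}\le Ck^42^{-k/2}\to0.
\]
By \eqref{eq:kl} and Pinsker's inequality, the total variation distance between the two laws of the data tends to zero. Under one of them, any estimator therefore errs by at least $\delta/2$ with probability at least $\frac12-o(1)$. Since $k\ge c\sqrt\Lambda$ when $k<p$, the theorem follows.
\end{proof}

\begin{remark}
Uniformly consistent estimation is possible for $\Lambda\le c\log^2n/\log\log n$, and impossible for $\Lambda\ge C\log^2n$. We do not know whether the factor $\log\log n$ is needed. For $\Lambda<A_0\log n$ we claim only the lower bound $n^{-1/2}$ of \cite{BF}, which applies because $\mathcal T_n(\Lambda)$ contains the equidistant grid.
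\end{remark}

\section{Appendix: Standard results}

If the covariance $\Sigma$ of a nondegenerate centered Gaussian vector $G$ depends smoothly on a parameter $\theta$, then for bounded $\psi$ the heat equation gives
\begin{equation}\label{eq:heat}
\partial_\theta\,\E\,\partial^\alpha\psi(G)=\frac12\sum_{i,l}(\partial_\theta\Sigma_{il})\,\E\,\partial_i\partial_l\partial^\alpha\psi(G).
\end{equation}
If two covariance matrices of any dimension have spectra in $[\frac12,\frac32]$, the Kullback--Leibler divergence satisfies
\begin{equation}\label{eq:kl}
\mathrm{KL}\bigl(N(0,\rho)\,\|\,N(0,\rho')\bigr)\le C\norm{\rho-\rho'}_{\mathrm{HS}}^2.
\end{equation}

Let $\mathfrak m(s)=2^{s/2}\pi^{-1/2}\Gamma(\frac{s+1}2)$, the absolute moment of order $s$ of a standard normal variable. For $j\in\{0,1\}$ put
\begin{equation}\label{eq:k}
k_{j,s}(x)=\frac{|x|^s(\sgn x)^j}{\mathfrak m(s+j)}.
\end{equation}
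The map $s\mapsto k_{j,s}$ extends to an entire family of tempered distributions \cite[Chapters I and II]{GS}. Its unitary Fourier transform is
\begin{equation}\label{eq:fourier}
\mathcal Fk_{j,s}=(-\mathrm i)^j\,k_{j,-1-s}.
\end{equation}
Since $\pi/4<0.9$, Stirling's formula and the functional equation of $\Gamma$ give
\begin{equation}\label{eq:stirling}
|1/\mathfrak m(s)|\le Ce^{0.9|\im s|}\qquad\text{for }\re s\ge-\tfrac12.
\end{equation}

By \cite{MVN}, there are a two-sided Brownian motion $W$ and a constant $c_H>0$, continuous in $H$, such that
\begin{equation}\label{eq:mvn}
B^H_t=\frac{c_H}{\Gamma(H+\frac12)}\int_{-\infty}^t\bigl((t-s)^{H-1/2}-(-s)_+^{H-1/2}\bigr)\,dW_s.
\end{equation}
The last lemma is a uniform version of the usual Girsanov argument \cite{NO}.

\begin{lemma}\label{lem:drift}
Let $P$ be the law of the solution of \eqref{eq:sde} for a parameter in $\Theta$, and let $P_0$ be the law with $f$ replaced by $0$. Then $P(E)\le C/\log(1/P_0(E))$ for every event $E$.
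\end{lemma}

\begin{proof}
Put $g_t=f(t,X_t)/(\sigma c_H)$ and $\beta=H-\frac12$. If $\beta\le0$, let $v$ be the Riemann--Liouville integral of $g$ of order $-\beta$. Then $|v|\le C$. If $\beta>0$, let $v$ be the fractional derivative
\[
v_t=\frac1{\Gamma(1-\beta)}\Bigl(\frac{g_t}{t^\beta}+\beta\int_0^t\frac{g_t-g_s}{(t-s)^{1+\beta}}\,ds\Bigr).
\]
In this case \eqref{eq:drift} shows that $g$ has $\frac12$-H\"older paths and that $\norm{g_t-g_s}_{L^2}\le C|t-s|^{1/2}$. Hence $\norm{v_t}_{L^2}\le Ct^{-\beta}$.

In both cases $v$ is adapted and $\E\int_0^1v_t^2\,dt\le C$. Replacing $dW_s$ by $dW_s+v_s\,ds$ on $[0,1]$ in \eqref{eq:mvn} turns $x+\sigma B^H$ into $X$. The law of a Brownian motion with adapted drift $v$ has relative entropy at most $\frac12\E\int v^2$ with respect to Wiener measure \cite{Leh}. Applying this conditionally on $(W_s)_{s\le0}$ gives $\mathrm{KL}(P\|P_0)\le C$. The claim follows from the entropy inequality $P(E)\log(1/P_0(E))\le\mathrm{KL}(P\|P_0)+\log2$.
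\end{proof}

\end{document}
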